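\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}

\title{Sharp interlacing for the maximum likelihood estimator of a $k$-monotone density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seregin showed that the atoms of the $k$-monotone maximum likelihood estimator interlace a subset of the observations with lag $k$. We prove that for every integer $k\ge2$ the best possible lag is $\lfloor k/2\rfloor$. Under every $k$-monotone density this lag is almost surely attained infinitely often, and the smallest sample attaining it has size of order $k^2$. When ties are allowed, we determine all possible orderings of the atoms and the distinct observations.
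\end{abstract}

\section{Introduction}
Fix an integer $k\ge2$. The class $\mathcal M_k$ of $k$-monotone densities consists of the scale mixtures
$$
f(x)=\int_0^\infty K_y(x)\,dG(y),\qquad K_y(x)=\frac{k(y-x)_+^{k-1}}{y^k},
$$
where $G$ is a probability measure on $(0,\infty)$. Balabdaoui and Wellner \cite{BW07,BW10} studied the large sample behaviour of the maximum likelihood estimator (MLE) in this class. Seregin \cite{Ser} proved that its mixing measure $\hat G_n$ is unique with probability one. He also showed that the atoms $Y_1<\dots<Y_m$ of $\hat G_n$ satisfy
\begin{equation}\label{inter}
X_{(i_j)}<Y_j<X_{(i_{j+\ell})},\qquad 1\le j\le m,
\end{equation}
with $\ell=k$, for suitable order statistics $X_{(i_1)}<\dots<X_{(i_m)}$. The second inequality is omitted when $j+\ell>m$.

We call the least $\ell\ge1$ for which such order statistics exist the \emph{lag} of the sample, and denote it by $L_n$. It equals the largest excess of atoms over distinct observations in an interval, see \eqref{lag}. For $k=2$, Groeneboom, Jongbloed and Wellner \cite{GJW} showed that at most one atom lies between successive observations, so that $L_n=1$. We know of no published improvement of $L_n\le k$ for general $k$, and of no examples limiting such an improvement. Our main result gives the best constant and the order of the sample size at which it is reached.

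\begin{Thm}\label{main}
Let $k\ge2$ be an integer and $d=\lfloor k/2\rfloor$.
\begin{enumerate}
\item[(i)] Every sample of positive numbers has $L_n\le d$.
\item[(ii)] There is $c_k>0$, depending only on $k$, such that for i.i.d.\ observations from any $f_0\in\mathcal M_k$,
$$
\liminf_{n\to\infty}P(L_n=d)\ge c_k,\qquad P(L_n=d\text{ for infinitely many }n)=1.
$$
\item[(iii)] There is an absolute constant $C$ such that, for every $n\ge Ck^2$, all samples in some nonempty open subset of $(0,\infty)^n$ have $d$ atoms between two successive order statistics. These samples have $L_n=d$.
\item[(iv)] Every sample of positive numbers has
$$
L_n\le d+1-\frac{k^2}{750(n+k)},
$$
and $L_n=d$ implies $n\ge k^2/3000$.
\end{enumerate}
\end{Thm}

We have not optimized the constants, and we do not know whether the first bound in (iv) has the right order when $k\ll n\ll k^2$.

When ties are allowed, there is no further restriction on the ordering to be found. Suppose that no atom coincides with an observation. List the distinct observed values and the atoms in increasing order, writing $\X$ for a value and $\Y$ for an atom. We call the resulting word the \emph{pattern} of the sample.

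\begin{Thm}\label{patterns}
Let $k\ge2$ be an integer. A word is the pattern of some sample, possibly with ties, if and only if it ends with $\Y$, every initial segment has $\#\Y\le\#\X$, and every block of consecutive letters has $\#\Y\le\#\X+\lfloor k/2\rfloor$.
\end{Thm}

Theorem~\ref{patterns} is a counterpart of the theorem of Robeva, Sturmfels and Uhler \cite{RSU} that every regular subdivision arises from a weighted log-concave MLE. Theorem~\ref{main}(i) is a short consequence of classical zero counting for splines \cite{Joh,dBS}. The work lies in the examples and in (iv).

The order $k^2$ is that of Bernstein's theorem \cite{Ber} on the number of nodes in an equal-weight quadrature of degree $k$. Our construction adapts Kane's topological method for such quadratures \cite{Kane}, which was developed further by Gilboa and Peled \cite{GP}. Those works obtain equalities on a finite-dimensional space, whereas maximizing the likelihood also requires inequalities on an infinite-dimensional cone. To obtain them we prove a one-sided Markov inequality on that cone.

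\section{Proof}
We write $\lambda$ for Lebesgue measure on $(0,1)$. For a finite positive measure $\nu$ on $[0,\infty)$ put
$$
p_\nu(y)=y^k-k\int(y-x)_+^{k-1}d\nu(x)=y^k\Big(1-\int K_y\,d\nu\Big).
$$
If $p_\nu\ge0$, then evaluation at $y=kx$ gives
\begin{equation}\label{mass}
\nu[0,x]\le\Big(\frac k{k-1}\Big)^{k-1}x\le ex,\qquad x>0.
\end{equation}

It is convenient to allow weighted samples, that is, nonzero positive measures $\pi$ with finite support in $(0,\infty)$. An ordinary sample is $\pi=\sum\delta_{X_i}$. A \emph{fit} of $\pi$ is a measure $G$ on $(0,\infty)$ which maximizes $\int\log F\,d\pi$, where $F=\int K_y\,dG(y)$, among positive measures with the same total mass as $\pi$. Thus $G=n\hat G_n$ for an ordinary sample.

We use the following facts from Lindsay's theory \cite{Lin}; see also \cite{BW10,Ser}. A fit exists, and all fits have the same positive values of $F$ on $\supp\pi$. A finite positive measure $G$ is a fit if and only if $F>0$ on $\supp\pi$ and the measure $d\nu=d\pi/F$ satisfies
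\begin{equation}\label{opt}
p_\nu\ge0\ \text{ on }(0,\infty),\qquad p_\nu=0\ \text{ on }\supp G.
\end{equation}
The total mass need not be checked, as it follows by integrating $\int K_y\,d\nu=1$ against $G$.

We prove (i), (iii), (ii) and (iv) in that order, and then Theorem~\ref{patterns}. The first lemma counts zeros. Let $\nu$ have finite support in $(0,\infty)$, so that $p=p_\nu$ is piecewise polynomial. Let $A(I)$ be the number of atoms of $\nu$ in an interval $I$. Let $Z(I)$ be the number of zeros of $p$ in $I$, each counted with its multiplicity in the polynomial piece to its left. Let $S(y)$ be the number of sign changes in $p(y),p'(y+),\dots,p^{(k)}(y+)$, ignoring zero terms. Note that $S(0)=0$.

\begin{Lem}\label{count}
For $0\le a<b$ we have
\begin{align}
Z(a,b]&\le S(a)+2A(a,b),\label{bf1}\\
Z(a,b]+S(b)&\le S(a)+2A(a,b].\label{bf2}
\end{align}
If $p\ge0$, then every positive zero has multiplicity at least two, and any positive zeros $y_1<\dots<y_q$ satisfy
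\begin{equation}\label{hall}
q\le A(0,y_q),\qquad q\le d+A(y_1,y_q).
\end{equation}
\end{Lem}
\begin{proof}
By the Budan--Fourier theorem, the number of zeros of a polynomial in $(u,v]$ is at most the number of sign changes lost by its sequence of derivatives between $u$ and $v$. At an atom of $\nu$ the two adjacent pieces differ only in their derivative of order $k-1$. Changing one term of a sequence creates at most two sign changes. Summing over the pieces gives \eqref{bf1} and \eqref{bf2}.

If $p\ge0$ and $p(y)=0$ with $y>0$, then $p'(y-)\le0\le p'(y+)\le p'(y-)$. Hence the zero is multiple and $S(y)\le k-2$. Applying \eqref{bf1} to $(0,y_q]$ and $(y_1,y_q]$ gives $2q\le2A(0,y_q)$ and $2(q-1)\le k-2+2A(y_1,y_q)$.
\end{proof}

The second lemma turns these counts into interlacing.

\begin{Lem}\label{match}
Let $\ell\ge1$ and let $0<y_1<\dots<y_m$ satisfy $A(0,y_j)\ge j$ for all $j$. There are atoms $x_1<\dots<x_m$ of $\nu$ with $x_j<y_j<x_{j+\ell}$ if and only if $b-a+1-A(y_a,y_b)\le\ell$ for all $a\le b$.
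\end{Lem}
\begin{proof}
The condition is necessary because $x_{a+\ell},\dots,x_b\in(y_a,y_b)$. Conversely, put $x_0=0$ and $y_j=0$ for $j\le0$. Let $x_j$ be the first atom exceeding both $x_{j-1}$ and $y_{j-\ell}$, or $\infty$ if there is none. Given $j$, let $a\le j$ be the last index for which $x_{a-1}\le y_{a-\ell}$. Then $x_a,\dots,x_j$ are the first $j-a+1$ atoms after $y_{a-\ell}$. The hypotheses give $A(y_{a-\ell},y_j)\ge j-a+1$, so $x_j<y_j$.
\end{proof}

Apply the two lemmas, with $\ell=d$, to all the positive zeros of $p_\nu$ in \eqref{opt}. The Schoenberg--Whitney theorem \cite{SW} says that $((y_j-x_i)_+^{k-1})_{i,j}$ is nonsingular when $y_{j-k}<x_j<y_j$ for all $j$. So the fitted values determine $G$. This is Seregin's route to uniqueness, and it applies to every weighted sample. Applying the lemmas to the atoms of $\hat G_n$ gives
\begin{equation}\label{lag}
L_n=\max_{a\le b}\big(b-a+1-A(Y_a,Y_b)\big)\le d,
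\end{equation}
which proves (i).

The next lemma shows that atoms survive a small perturbation of the data, and also the addition of data at very different scales. The estimate for the distant atoms is similar to the bound on the MLE at the origin in \cite{GW}.

\begin{Lem}\label{stable}
Let $0<z_1\le\dots\le z_N$, $w_i\ge0$ and $w_N>0$. Let $G$ be the fit of $\sum w_i\delta_{z_i}$, and let $G_t$ be the fits of a sequence of weighted samples
$$
\pi_t=\pi_t^-+\sum_{i=1}^Nw_{it}\delta_{z_{it}}+\pi_t^+,\qquad w_{it}\to w_i,\quad z_{it}\to z_i.
$$
Suppose that, for some $\epsilon_t\to0$, $\pi_t^-$ is carried by $(0,\epsilon_t]$, $\pi_t^+$ is carried by $[1/\epsilon_t,\infty)$, and $\pi_t^+(0,x]\le\epsilon_tx$ for all $x>0$. Then the corresponding mixtures satisfy $F_t(z_{it})\to F(z_i)>0$, and every neighbourhood of an atom of $G$ eventually contains an atom of $G_t$.
\end{Lem}
\begin{proof}
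Put $d\nu_t=d\pi_t/F_t$, $a=z_1/2$ and $W=\sup_t\sum_iw_{it}$. At an atom $y\ge a$ of $G_t$ we have $\int K_y\,d\nu_t=1$. By \eqref{mass}, the part $\pi_t^-$ contributes at most $ke\epsilon_t/a$ to this integral. Hence, for large $t$,
\begin{equation}\label{half}
\int_{[a,y)}\frac{K_y}{F_t}\,d\pi_t\ge\frac12 .
\end{equation}
Fix $R>2z_N$. Integrating \eqref{half} against $G_t$ gives $G_t[a,R]\le2\pi_t[a,R)\le2W$ for large $t$.

Let $H$ be the part of $F_t$ coming from atoms greater than $R$. If there are any, let $y$ be the smallest. For $y'\ge y$ we have $y'K_{y'}\ge yK_y$, so $F_t\ge H\ge H(0)yK_y/k$. Now \eqref{half} gives
$$
\sup H=H(0)\le\frac{2k\pi_t[a,y)}{y}\le2k\Big(\frac WR+\epsilon_t\Big).
$$
Thus every subsequence has a further subsequence along which $G_t|_{[a,\infty)}$ converges vaguely to a finite measure $G_*$, with $F_t(z_{it})\to F_*(z_i)$. By \eqref{mass}, $F_*(z_i)\ge F_*(z_N)\ge w_N/(ez_N)>0$. Therefore $p_{\nu_t}\to p_{\nu_*}$ locally uniformly, where $\nu_*=\sum w_i\delta_{z_i}/F_*(z_i)$. Condition \eqref{opt} passes to the limit, and uniqueness gives $G_*=G$. Both assertions follow.
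\end{proof}

We now prepare the construction for (iii). Let $\mathcal C$ be the cone of functions on $[0,1]$ of the form
$$
h(x)=Q(x)+\sum_lc_l(y_l-x)_+^{k-1},\qquad \deg Q<k,\quad c_l\ge0,\quad 0<y_l<1,
$$
where the sum is finite. These functions can be arbitrarily steep near the endpoints, but only in one direction. We therefore consider
$$
V(h)=\int_0^{1/2}(h')_++\int_{1/2}^1\big((-1)^{k+1}h'\big)_+ .
$$

\begin{Lem}\label{markov}
There is an absolute constant $C_0$ such that $V(h)\le C_0k^2\|h\|_1$ for all $h\in\mathcal C$.
\end{Lem}
\begin{proof}
Transfer the problem affinely to $[-1,1]$. Let $U(\cos\theta)=\sin((k+1)\theta)/\sin\theta$ be the Chebyshev polynomial of the second kind, with zeros $t_1<\dots<t_k$. Write $h=P+q$, where $P$ has degree less than $k$ and interpolates $h$ at these zeros. In terms of divided differences,
$$
q(x)=2^{-k}U(x)\,h[t_1,\dots,t_k,x].
$$
Since $(y-x)_+^{k-1}$ differs from $(-1)^k(x-y)_+^{k-1}$ by a polynomial of degree $k-1$, all divided differences of order $k$ of $(-1)^kh$ are nonnegative. Also $\sgn U$ is orthogonal to polynomials of degree less than $k$. Hence
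$$
\|q\|_1=\Big|\int h\sgn U\Big|\le\|h\|_1,\qquad\|P\|_1\le2\|h\|_1 .
$$
By the $L^1$ Markov inequality \cite{HST}, $\|P'\|_1$ is at most an absolute constant times $k^2\|P\|_1$. It remains to bound $V(q)$.

Put $\omega_j=U/(x-t_j)$ and $B_j=(-1)^kq/\omega_j$, and let $T_j$ be the list of zeros with $t_j$ removed. For distinct $x,x'$ other than the zeros,
$$
B_j(x)-B_j(x')=(-2)^{-k}(x-x')\,h[T_j,x,x'].
$$
So $B_j$ is nondecreasing, and $B_j(t_j)=0$. On $[-1,t_1]$ the function $q=|\omega_1||B_1|$ is nonincreasing. On $[t_k,1]$ the function $(-1)^kq=\omega_kB_k$ is nondecreasing. As $t_1<0<t_k$, these two intervals contribute nothing to $V(q)$.

Let $J_j=[t_j,t_{j+1}]$, where $t_{k+1}=1$. Fix $j<k$ and put $b=B_j(t_{j+1}-)$. The polynomial $\omega_j$ has only real zeros, so $|\omega_j|$ is unimodal on $J_j$. Consequently
$$
\int_{J_j}|q'|\le3b\max_{J_j}|\omega_j|\le3b\max_{J_j}|U'|,\qquad
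\int_{J_{j+1}}|q|\ge\frac{b}{|J_j|+|J_{j+1}|}\int_{J_{j+1}}|U|.
$$
Let $\sigma$ be the minimum of $\sin\theta$ for $\cos\theta\in J_j$, $0\le\theta\le\pi$. Then $\sigma\ge2/(k+1)$, and direct calculation gives
$$
\max_{J_j}|U'|\le\frac{k+1}{\sigma^2}+\frac1{\sigma^3}\le\frac{2(k+1)}{\sigma^2},\qquad
\int_{J_{j+1}}|U|=\frac2{k+1},
$$
$$
|J_j|+|J_{j+1}|\le\frac{2\pi}{k+1}\Big(\sigma+\frac{2\pi}{k+1}\Big)\le\frac{27\sigma}{k+1}.
$$
Hence $\int_{J_j}|q'|\le41(k+1)^2\int_{J_{j+1}}|q|$. Summing over $j$ finishes the proof.
\end{proof}

The following lemma replaces a measure by observations of unit weight. It is a version for the cone $\mathcal C$ of Kane's criterion \cite{Kane}.

\begin{Lem}\label{design}
Let $\mu\ge\lambda/2$ be a finite measure on $[0,1]$. Let $F$ be a polynomial of degree less than $k$ such that, for some $B\ge0$,
$$
|F'|\le Bk^2F,\qquad F\ge4(C_0+B)k^2\qquad\text{on }[0,1].
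$$
If $n=\int F\,d\mu$ is an integer, then there are $x_1,\dots,x_n\in[0,1]$ with
$$
\sum_{i=1}^n\frac{h(x_i)}{F(x_i)}\le\int h\,d\mu\qquad\text{for all }h\in\mathcal C.
$$
\end{Lem}
\begin{proof}
By compactness of $[0,1]^n$, we may restrict the knots $y_l$ to a fixed finite set. The cone is then closed and lies in a finite-dimensional space, which we give a Euclidean norm. Equality holds for $h=\pm F$, so it suffices to treat functions in the compact convex set
$$
D=\Big\{h\text{ in the cone}:\ \int h\,d\mu=0,\ \|h\|\le1\Big\}.
$$
For $h\in D$ put $\psi=h/F$ and $\tau=-\min\psi$. By compactness, $\tau\ge\tau_0>0$ when $\|h\|=1$.

Let $x_i=x_i(h)$ be the quantile of order $(i-\frac12)/n$ of the probability density on $[0,1]$ proportional to $e^{-\beta\psi}$. It depends continuously on $h$. The functions $\psi$ are uniformly Lipschitz. We can therefore fix $\beta$ so large that, for every $h\in D$, the set $\{\psi>-\tau+\tau_0/4\}$ has probability less than $1/(2n)$. Then there are points
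$$
u_0\le x_1\le u_1\le\dots\le x_n\le u_n,\qquad\psi(u_i)\le-\tau+\tau_0/4.
$$

Suppose that $\|h\|=1$. If $k$ is even and $x_i>1/2$, compare $\psi(x_i)$ with $\psi(u_i)$. Otherwise compare it with $\psi(u_{i-1})$. The intervals joining the compared points do not overlap, and so
$$
\sum_i\psi(x_i)\le-\tfrac34n\tau+V(\psi).
$$
The function $\tilde h=h+\tau F$ is nonnegative and belongs to $\mathcal C$, and $\|\tilde h\|_1\le2\int\tilde h\,d\mu=2n\tau$. Since $\psi'=\tilde h'/F-\tilde hF'/F^2$, Lemma~\ref{markov} gives
$$
V(\psi)\le\frac{(C_0+B)k^2\|\tilde h\|_1}{\min F}\le\tfrac12n\tau .
$$
Define the vector $E(h)$ by $\langle E(h),g\rangle=\sum_ig(x_i(h))/F(x_i(h))$. We have shown that $\langle E(h),h\rangle<0$ when $h\in D$ and $\|h\|=1$.

By Brouwer's theorem, the map sending $h$ to the point of $D$ nearest to $h+E(h)$ has a fixed point $h_*$. It satisfies $\langle E(h_*),g-h_*\rangle\le0$ for all $g\in D$. Taking $g=0$ shows that $\|h_*\|<1$. For any $h\in D$ we may therefore take $g=h_*+th$ with a small $t>0$. This gives $\langle E(h_*),h\rangle\le0$, so the points $x_i(h_*)$ have the required property.
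\end{proof}

We can now construct the extreme samples.

\begin{Lem}\label{example}
There is an absolute constant $C$ such that for every $n\ge Ck^2$ some sample of size $n$ contained in $(0,1]\cup\{2\}$ has an MLE with $d$ atoms in $(1,3/2)$.
\end{Lem}
\begin{proof}
We first find a measure $\mu=\lambda/2+\sum_{i=1}^dv_i\delta_{\xi_i}$, with $v_i>0$ and $0<\xi_i<1$, such that $p_\mu\ge0$ has $d$ zeros in $(1,3/2)$. On $[1,\infty)$ the function $p_\mu$ agrees with a monic polynomial $\Pi$ of degree $k$. Gauss--Jacobi quadrature gives $v_i,\xi_i$ with
$$
\sum_iv_i(1-\xi_i)^l=\frac1{2(l+1)},\qquad k-2d\le l\le k-1.
$$
For this choice $\Pi^{(j)}(1)=0$ for $j<2d$. In other words, the $2d$ equations
$$
\Pi[Y_1]=\Pi[Y_1,Y_1]=\Pi[Y_1,Y_1,Y_2]=\dots=\Pi[Y_1,Y_1,\dots,Y_d,Y_d]=0
$$
hold at $Y_1=\dots=Y_d=1$. They are polynomial in $(Y,v,\xi)$. Their Jacobian in $(v,\xi)$ is nonsingular at this point, because no nonzero polynomial $(1-x)^{k-2d}Q(x)$ with $\deg Q<2d$ has $d$ double zeros in $(0,1)$. The implicit function theorem gives a solution with $1<Y_1<\dots<Y_d<3/2$, $v_i>0$ and $0<\xi_i<1$.

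The proof of \eqref{bf1} applies to $p_\mu$, since at $y=1$ only its $k$th derivative changes, from $k!/2$ to $k!$. So $p_\mu$ has at most $2d$ positive zeros counted with multiplicity. The double zeros $Y_j$ account for all of them. It follows that $p_\mu\ge0$, and that all roots of $\Pi$ are real and less than $3/2$.

Next we add a distant zero. Let $kv$ be the minimum of $\Pi(y)/(y-2)^{k-1}$ over $y>2$, attained at $y_*$. Then $p_{\mu+v\delta_2}$ is nonnegative and vanishes at $Y_1,\dots,Y_d,y_*$. At the minimum,
$$
\frac{k-1}{y_*-2}=\frac{\Pi'(y_*)}{\Pi(y_*)}\le\frac k{y_*-3/2}.
$$
Hence $y_*-2\ge(k-1)/2$ and $kv\ge y_*-3/2\ge k/2$. Together with \eqref{mass} this gives $1/2\le v\le6$ and $\mu[0,1]\le e$.

For $n\ge400$ put $N=\lfloor n/400\rfloor$ and
$$
F_1(x)=\frac Nv\,\frac{(y_*-x)_+^{k-1}}{(y_*-2)^{k-1}} .
$$
On $[0,2]$ we have $|F_1'|\le2F_1$, and hence $n/4800\le F_1\le2e^4N$. In particular $\int F_1\,d\mu\le2e^5N<n-N$. Since $\int K_{Y_j}\,d\mu=1$, there is $c\in(0,n/d)$ for which
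$$
F=F_1+c\sum_{j=1}^dK_{Y_j}\qquad\text{satisfies}\qquad\int F\,d\mu=n-N.
$$
On $[0,1]$ this is a polynomial of degree less than $k$, with $F\ge n/4800$ and $|F'|\le2F_1+nk^2\le5000k^2F$. For a sufficiently large absolute $C$ and $n\ge Ck^2$, Lemma~\ref{design} therefore supplies points $x_1,\dots,x_{n-N}$.

Take these points and $N$ copies of $2$ as the sample $\pi$. Since $F(2)=N/v$, the measure $d\nu=d\pi/F$ equals $\sum\delta_{x_i}/F(x_i)+v\delta_2$. Lemma~\ref{design} gives $p_\nu\ge p_{\mu+v\delta_2}\ge0$. The first inequality is an equality on $[1,\infty)$, because $\mathcal C$ contains all polynomials of degree less than $k$. By \eqref{mass} no $x_i$ is zero, and by \eqref{opt} the MLE is $F/n$.
\end{proof}

By Lemma~\ref{stable}, all samples near this one have at least $d$ atoms between two successive order statistics. With \eqref{lag} this proves (iii).

To prove (ii), we show that a copy of one fixed example appears near the origin with probability bounded below.

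\begin{Lem}\label{random}
There is $c_k>0$ such that $\liminf_nP(L_n=d)\ge c_k$ for every $f_0\in\mathcal M_k$.
\end{Lem}
\begin{proof}
The lag is invariant under scaling. Fix a sample $z_1\le\dots\le z_N$ from Lemma~\ref{example}, scaled to lie in $(0,1)$. By Lemma~\ref{stable} there is $\epsilon\in(0,z_1/2)$ such that the lag is $d$ for every sample with the following two properties:
\begin{enumerate}
\item[(a)] its points in $(\epsilon,1/\epsilon)$ are $z_1',\dots,z_N'$, with $z_i-\epsilon<z_i'<z_i$;
\item[(b)] for every $x\ge1/\epsilon$ it has at most $\epsilon x$ points in $[1/\epsilon,x]$.
\end{enumerate}

Put $\eta=\epsilon/4$. The density $f_0$ is continuous and nonincreasing on $(0,\infty)$, and $xf_0(x)\le\int_0^xf_0\to0$ as $x\to0$. So for large $n$ there is a least $t>0$ with $ntf_0(t)=\eta$. The variables $X_i/t$ have density $\varphi/n$, where $\varphi(z)=ntf_0(tz)$ satisfies
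$$
\eta\le\varphi(z)\le\eta/z\quad(z\le1),\qquad\varphi(z)\le\eta\quad(z\ge1).
$$
In particular $\int_\epsilon^{1/\epsilon}\varphi\le2\eta/\epsilon=1/2$.

For indices $j_1<\dots<j_N$, consider the event that $X_{j_i}/t\in(z_i-\epsilon,z_i)$ for all $i$ and all the other scaled observations avoid $(\epsilon,1/\epsilon)$. These $\binom nN$ events are disjoint and imply (a). Each has probability at least
$$
(\eta\epsilon/n)^N\big(1-1/(2n)\big)^n\ge\tfrac12(\eta\epsilon/n)^N.
$$
Given one of them, the other scaled observations are i.i.d.\ with density at most $2\eta/n$ on $[1/\epsilon,\infty)$. Daniels' theorem \cite{Dan} says that a uniform empirical distribution function is at most $2u$ at every $u\in[0,1]$ with probability $1/2$. Apply it after a probability integral transform which orders $[1/\epsilon,\infty)$ before $(0,\epsilon]$. With conditional probability at least $1/2$, every interval $[1/\epsilon,x]$ then contains at most $4\eta x=\epsilon x$ points, which is (b). We may take $c_k=(\eta\epsilon)^N/(4\,N!)$.
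\end{proof}

The event that $L_n=d$ infinitely often thus has probability at least $c_k$. It is invariant under finite permutations of the observations, so its probability is one by the Hewitt--Savage law. This proves (ii).

For (iv) we follow the idea of Bernstein's lower bound, which is to find a small weight by comparison with Gaussian quadrature. Let $0<\alpha_1<\dots<\alpha_{2r}$. Call a finite positive measure $\rho$ on $(0,1)$ \emph{exact} if $\int u^{\alpha_j}d\rho=1/(\alpha_j+1)$ for all $j$. There is a unique exact measure $\gamma$ with $r$ atoms $g_1<\dots<g_r$. It is obtained from the lower principal representation of $u^{\alpha_1}du$ for the Chebyshev system $\{u^{\alpha_j-\alpha_1}\}$ on $[0,1]$; see \cite[Chapter II]{KSt}. Put $g_0=0$ and $g_{r+1}=1$.

We use Descartes' rule in the following form \cite[Part V]{PS}. Suppose that a nonzero signed measure $\sigma$ on $(0,1)$ consists of a bounded density and finitely many atoms, and has at most $q$ sign changes. Then $z\mapsto\int u^zd\sigma$ has at most $q$ zeros in $(-1,\infty)$, counted with multiplicity. The next lemma collects comparisons of the classical Chebyshev--Markov--Stieltjes type.

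\begin{Lem}\label{gauss}
\textup{(a)} An exact measure $\rho\ne\gamma$ gives positive mass to each $(g_i,g_{i+1})$, $0\le i\le r$. Moreover,
$$
\rho(g_i,1)>1-g_{i+1},\qquad\rho[g_1,g_i]<g_{i+1},\qquad1\le i<r.
$$
\textup{(b)} If $\alpha_1'<\dots<\alpha_{2r}'$ and $\alpha_j'\ge\alpha_j$ for all $j$, then the corresponding atoms satisfy $g_i'\ge g_i$.
\end{Lem}
\begin{proof}
(a) The nonzero function $T(u)=(\rho-\gamma)(u,1)$ is orthogonal to all $u^{\alpha_j-1}$, so it has at least $2r$ sign changes. It is nonincreasing on each $(g_i,g_{i+1})$ and nonnegative on the last of these intervals. It must therefore pass from positive to negative values on each of the first $r$ intervals, and take a positive value on the last. This proves the first assertion. It also gives
$$
\rho[g_{i+1},1)<\gamma(g_i,1)<\rho(g_i,1),\qquad0\le i<r.
$$
Taking $\rho=\lambda$ gives $1-g_{i+1}<\gamma(g_i,1)<1-g_i$. For general $\rho$ we obtain $\rho(g_i,1)>1-g_{i+1}$ and $\rho[g_1,1)<1$, as required.

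(b) We raise the exponents one at a time, starting from the largest. It thus suffices to treat $\alpha_q'>\alpha_q$ with the other exponents unchanged. The measure $\lambda-\gamma$ has $2r$ sign changes. So $M(z)=\int u^zd(\lambda-\gamma)$ has only the simple zeros $\alpha_j$. As $M$ is positive for large $z$, the sign of $M(\alpha_q')$ is $(-1)^{2r-q}$.

The function $M_1(z)=\int u^zd(\gamma'-\gamma)$ vanishes at the $2r-1$ common exponents, and $M_1(\alpha_q')=M(\alpha_q')\neq0$. By Descartes' rule, the atoms of $\gamma$ and $\gamma'$ alternate strictly, and these zeros are simple and are the only ones. Exactly $2r-q$ of them exceed $\alpha_q'$, so $M_1$ is positive for large $z$. The largest atom therefore belongs to $\gamma'$, and $g_i'>g_i$ for all $i$.
\end{proof}

\begin{Lem}\label{lower}
Every sample satisfies $d-L_n+1\ge k^2/(750(n+k))$.
\end{Lem}
\begin{proof}
Put $s=d-L_n\ge0$. If $s+3>k/10$, then $s+1>k/30$ and we are done. Assume that $s+3\le k/10$ and put $r=L_n-2$, so that $r\ge s+3$.

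Let $\nu=\sum\delta_{X_i}/F(X_i)$ be the measure in \eqref{opt}, and let $a<b$ attain the maximum in \eqref{lag}. Choose $y\in(Y_a,Y_{a+1})$ which is not an observation and at which none of $p_\nu,\dots,p_\nu^{(k)}$ vanishes. By \eqref{bf1} on $(y,Y_b]$,
$$
S(y)\ge2(b-a)-2A(Y_a,Y_b)=2r+2.
$$
Let $\rho$ be the image of $y^{-1}\nu|_{(0,y)}$ under $x\mapsto1-x/y$, and put $M(z)=\int u^zd(\lambda-\rho)$. Then
$$
p_\nu^{(k-1-l)}(y)=\frac{k!}{l!}\,y^{l+1}M(l),\qquad0\le l\le k-1.
$$
So $M(0),\dots,M(k-1)$ has at least $2r+1$ sign changes. Choose zeros $\alpha_1<\dots<\alpha_{2r}$ of $M$ in distinct intervals $(l,l+1)\subset(0,k-1)$. Then $\rho$ is exact for these exponents, and $\rho\ne\gamma$ because $M$ has more than $2r$ zeros. Also $\alpha_j<\alpha_j':=k-1-2r+j$.

The Gauss--Legendre rule on $(0,1)$ with $R=\lceil k/2\rceil>r$ nodes is exact for the exponents $\alpha_j'$. By Lemma~\ref{gauss}(a), at least $r-i+1$ of its nodes exceed $g_i'$. By Bruns' inequality \cite[Theorem 6.21.2]{Sze}, its $j$th smallest node is at most $\sin^2(\pi j/(2R+1))\le(\pi j/k)^2$. Since $R-r\le s+3$, Lemma~\ref{gauss}(b) gives
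$$
g:=g_{s+3}\le g_{s+3}'\le\Big(\frac{2\pi(s+3)}k\Big)^2<\frac12 .
$$

By Lemma~\ref{gauss}(a), the interval $[g_1,g_{s+2}]$ contains at least $s+1$ atoms of $\rho$, of total mass less than $g$. So some observation $X_i$ mapped into this interval contributes a mass $1/(yF(X_i))<g/(s+1)$. The observations mapped into $(g_{s+2},1)$ are smaller than $X_i$. Since $F$ is nonincreasing, each of them also contributes less than $g/(s+1)$. Their total contribution exceeds $1-g>1/2$. Hence
$$
n>\frac{s+1}{2g}\ge\frac{(s+1)k^2}{8\pi^2(s+3)^2}\ge\frac{k^2}{72\pi^2(s+1)},
$$
and $72\pi^2<750$.
\end{proof}

If $L_n=d$, then $n\ge m\ge d\ge k/3$, and Lemma~\ref{lower} gives $4n\ge k^2/750$. This proves (iv) and completes the proof of Theorem~\ref{main}.

For Theorem~\ref{patterns} we use the fundamental theorem of algebra for monosplines \cite{KSc,MP}, with a $k$-fold zero at the origin and $m$ double zeros. In our notation it says that for any $0<Y_1<\dots<Y_m$ there is exactly one positive measure $\nu$ on $(0,\infty)$, supported on at most $m$ points, for which $p_\nu\ge0$ and $p_\nu(Y_j)=0$ for all $j$. By \eqref{hall} it has exactly $m$ atoms, all in $(0,Y_m)$. The last lemma shows that we can prescribe how these atoms are ordered among the $Y_j$.

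\begin{Lem}\label{realize}
Let $n_1\le\dots\le n_m=m$ be integers with $j\le n_j\le j+d-1$. Then the $Y_j$ can be chosen so that none is an atom of $\nu$ and $A(0,Y_j)=n_j$ for all $j$.
\end{Lem}
\begin{proof}
Fix $Y_0=0$ and $Y_m=1$. Denote the atoms of $\nu$ by $x_1<\dots<x_m$ and put $x_{m+1}=1$. They depend continuously on $Y$. Indeed, the masses are bounded by \eqref{mass}, and the property that determines $\nu$ uniquely passes to weak limits. For $0<\epsilon<1$ the map
$$
Y\mapsto\Big((1-\epsilon)\Big[\Big(1-\frac jm\Big)x_{n_j}+\frac jm\,x_{n_j+1}\Big]+\epsilon\,\frac jm\Big)_{j=1}^m
$$
sends the compact convex set $\{Y_m=1,\ Y_j-Y_{j-1}\ge\epsilon/m\}$ into itself. By Brouwer's theorem it has a fixed point. Let $\epsilon\to0$ along a sequence for which these fixed points, their atoms and their masses converge. In the limit $\nu=\sum v_i\delta_{x_i}$, the function $p=p_\nu$ is nonnegative and vanishes at each $Y_j$, and
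\begin{equation}\label{fixed}
Y_j=\Big(1-\frac jm\Big)x_{n_j}+\frac jm\,x_{n_j+1}.
\end{equation}
It suffices to prove that $0<x_1<\dots<x_m<1$. Then \eqref{fixed} gives distinct $Y_j$ in the required positions, and \eqref{hall} shows that all $v_i$ are positive.

Put $h(y)=\#\{i\le m:x_i<y\}-\#\{j:Y_j<y\}$. Before passing to the limit, \eqref{bf2} on $(0,y]$ and \eqref{bf1} on $(y,1]$ give
\begin{equation}\label{height}
S(y)=2h(y)
\end{equation}
for every $y\in(0,1)$ other than the $x_i$ and $Y_j$. Outside a finite set, the derivatives of orders $0,\dots,k$ converge to nonzero limits. So \eqref{height} also holds in the limit, for all but finitely many $y\in(0,1)$.

Suppose that $x_1=0$, and let $i$ be the last index with $x_i=0$. By \eqref{fixed}, $Y_j=0$ implies $j\le n_j<i$. Thus $h\ge1$ just to the right of the origin. But $\nu\{0\}=0$ by \eqref{mass}, so there $p(y)=y^k$ and $S=0$. This contradicts \eqref{height}.

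Suppose next that $x_i=x_{i+1}=\xi>0$, where $i\le m$ is the first index with $x_i=\xi$. For $j\le i-d$ we have $n_j<i$, and hence $Y_j<\xi$ by \eqref{fixed}. So $h(a)\le d-1$ for $a$ just to the left of $\xi$. Let $q\ge0$ be the number of $Y_j$ equal to $\xi$. Derivatives of order at most $k-2$ converge locally uniformly, so Rolle's theorem gives $Z(a,\xi]\ge\min(2q,k-1)$. On the other hand, \eqref{bf1} and \eqref{height} give $Z(a,\xi]\le2h(a)\le k-2$. Therefore
$$
2q\le Z(a,\xi]\le2h(a).
$$
If $\xi=1$, then $h(a)\le q-1$, a contradiction. If $\xi<1$, take $b$ just to the right of $\xi$, so that $h(b)\ge h(a)+2-q$. The limit measure has at most one atom in $(a,b]$, so \eqref{bf2} gives $2q+2h(b)\le2h(a)+2$. This is again a contradiction.
\end{proof}

The conditions of Theorem~\ref{patterns} are necessary by \eqref{hall} and because the MLE is positive at the largest observation. Conversely, take a word satisfying them, with $m$ letters $\Y$. Lemma~\ref{match} selects $m$ letters $\X$ which interlace the letters $\Y$ with $\ell=d$. We may replace the last selected letter by the last $\X$ of the word. Lemma~\ref{realize} realizes the selected subword by a measure $\nu=\sum v_i\delta_{x_i}$ and zeros $Y_j$. By \eqref{bf1}, $p_\nu$ has no other positive zeros, and $p_\nu''(Y_j)>0$.

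Put $G=\sum\delta_{Y_j}$ and $F=\sum K_{Y_j}$. By \eqref{opt}, $G$ is the fit of $\sum v_iF(x_i)\delta_{x_i}$. Insert points of weight zero at the positions of the omitted letters $\X$; all of them precede $x_m$. Now approximate all the weights by positive rational numbers. By Lemma~\ref{stable}, the resulting measures $\nu_t$ converge to $\nu$ on a fixed finite set, and the fits eventually have an atom near each $Y_j$. For large $t$ the nonnegative function $p_{\nu_t}$ is strictly convex on a small fixed neighbourhood of each $Y_j$, and positive elsewhere on $(0,\infty)$. Hence the fit has exactly one atom near each $Y_j$ and no others. Clearing the denominators of the weights gives a sample with the prescribed pattern, and Theorem~\ref{patterns} is proved.

\end{document}
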